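\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\hT}{\hat{\mathcal T}}
\newcommand{\eps}{\varepsilon}

\title{Lower bounds on the order of Kronecker weights\\ for Markov jump linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far the instability criterion of Mei and Ogura for continuous-time Markov jump linear systems can be tightened by enlarging its Kronecker weights. Consider a system of dimension $n\ge2$ that has an irreducible switching process, satisfies a generic Lie rank condition, and preserves no cone. We prove that all admissible weights of order $m$ underestimate its first moment Lyapunov exponent by at least $c\,m^{-2/(n-1)}/\log m$. The exponent $2/(n-1)$ is optimal whenever each system matrix has at least two distinct eigenvalues. For the same systems and every odd moment, skew-symmetric weights leave a gap that does not close as $m$ grows. We also construct two-mode systems, with unit switching rates and exponentially large entries, whose first moment exponent is at least $c\,n^{1/4}$ but whose instability no weights of order below $2^{c\sqrt n}$ can certify.
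\end{abstract}

\section{Introduction}

The moment stability of Markov jump linear systems is a classical subject of control theory~\cite{Costa}. In some cases it reduces to the Hurwitz stability of one matrix. Feng et al.~\cite{Feng} obtained such a reduction for the second moment, and Ogura and Martin~\cite{OM} did so for all integer moments of positive systems. In discrete time, the growth rate of a moment is measured by the $p$-radius. Protasov~\cite{Protasov} studied it through extremal norms, and Jungers and Protasov~\cite{JP} bounded it by convex optimization. Morris~\cite{Morris} gave a rapidly convergent algorithm for dominated matrices, along with a survey of other methods.

For odd moments of systems without an invariant cone, trajectories of opposite signs cancel in expectation, and the one-matrix test can miss instability. Ogura, Preciado, and Jungers~\cite{OPJ} reduced this cancellation in discrete time by taking Kronecker products with matrix weights. Mei and Ogura~\cite{MO} developed the method in continuous time. They proved that the best resulting bound is nondecreasing in the order of the weights. They also proposed a numerical search over skew-symmetric weights, which are automatically admissible.

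However, these works do not say how large the weights must be, or how much is lost by requiring skew-symmetry. To our knowledge, no quantitative lower bound on the order has been published. The difficulty is that admissible weights can be contractive in an arbitrary norm and can have arbitrarily large entries, so that the order is the only parameter available to a proof.

In this paper, we prove such lower bounds. For the first moment of a generic system, we obtain a dichotomy. Either the system preserves a cone and needs no weights, or accuracy $\eps$ requires order $\eps^{-(n-1)/2+o(1)}$ and this order suffices. In the second case, skew-symmetric weights fail to converge to the true growth rate. We further show by an explicit example that the order can be forced to grow superpolynomially in $n$, even when the margin of instability is large.

After fixing notation, we recall the criterion and state our results in Section~\ref{sec:main}. Section~\ref{sec:proof} proves the lower bounds in fixed dimension. Section~\ref{sec:sharp} constructs weights with the matching exponent. The high-dimensional example is analyzed in Section~\ref{sec:dim}.

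\subsection{Mathematical preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and for operator norms. The two largest singular values of a matrix $B$ are $s_1(B)\ge s_2(B)$, so that its exterior square has norm $\|\wedge^2B\|=s_1(B)s_2(B)$. The spectral abscissa of $B$ is $\mu(B)$, and $W\oplus A=W\otimes I+I\otimes A$. As in \cite{MO}, the vector $x^{[p]}$ lists the monomials of degree $p$ in $x$, scaled so that $\|x^{[p]}\|=\|x\|^p$. The matrix $A_{[p]}$ is defined by $(e^{tA}x)^{[p]}=e^{tA_{[p]}}x^{[p]}$. The uniform probability measure on the sphere $S^{n-1}$ is $\sigma$.

The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections~\ref{sec:proof} and~\ref{sec:sharp} they may depend on the system and on $p$, but never on the weights, their order, or the accuracy $\eps$. We use three known facts.

\begin{itemize}
\item[(F1)] (Krener~\cite{Krener}; see also \cite[Chapter~3]{Jurdjevic}.) Suppose that $X_1,\dots,X_r$ generate $\R^{n\times n}$ as a Lie algebra, and let $l=n^2$. Then, for some indices $j_1,\dots,j_l$, the map $(t_1,\dots,t_l)\mapsto e^{t_lX_{j_l}}\cdots e^{t_1X_{j_1}}$ has invertible derivative at a point with positive coordinates.

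\item[(F2)] (Funk--Hecke formula; see \cite{Groemer,Rubin}.) The integral operator on $L^2(\sigma)$ with kernel $\sgn(x^\top y)$ acts on the spherical harmonics of odd degree $l$ as a scalar of modulus
\[
\frac{\Gamma(n/2)\,\Gamma(l/2)}{\pi\,\Gamma((l+n)/2)}\ge c\,l^{-n/2}.
\]
For $n=2$ this is the Fourier series of a square wave.

\item[(F3)] (Dudley~\cite{Dudley}, Bronshteyn and Ivanov~\cite{BI}.) For every norm $\nu$ on a real space of dimension $d$ and every $\eps\in(0,1)$, the dual unit ball contains a set of at most $C_d\,\eps^{-(d-1)/2}$ functionals whose maximum is at least $(1-\eps)\nu$.
\end{itemize}

\section{Limits of instability analysis}\label{sec:main}

Subsection~\ref{sec:weights} reviews the weighted criterion, and Subsection~\ref{sec:results} states our results.

\subsection{Markov jump linear systems and Kronecker weights}\label{sec:weights}

Let $A_1,\dots,A_N\in\R^{n\times n}$. Let $r$ be a Markov process on $\{1,\dots,N\}$ with generator $Q=[q_{ij}]$, and put $q_i=-q_{ii}$. We consider the system
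\[
\Sigma:\ \frac{dx}{dt}=A_{r(t)}x(t)
\]
with transition matrix $\Phi(t)$, and write $\Ex_i$ for expectation given $r(0)=i$. The $p$th moment Lyapunov exponent is
\[
\Lambda_p=\lim_{t\to\infty}\frac1t\log\max_i\Ex_i\|\Phi(t)\|^p .
\]
By submultiplicativity, the limit equals the infimum over $t>0$. The system is exponentially $p$th mean stable exactly when $\Lambda_p<0$.

\begin{definition}[\cite{MO}]
Weights $W_1,\dots,W_N\in\R^{m\times m}$ are \emph{admissible} if the set of all finite products of the matrices $e^{tW_i}$, $t\ge0$, is bounded. We call $m$ their \emph{order}. Put
\[
\hT=Q^\top\otimes I+\diag\big((W_1\oplus A_1)_{[p]},\dots,(W_N\oplus A_N)_{[p]}\big).
\]
Let $\U_m$ be the supremum of $\mu(\hT)$ over admissible weights of order $m$, and let $\V_m$ be the supremum over skew-symmetric weights of order $m$.
\end{definition}

The results of \cite{MO}, applied to the shifted matrices $A_i-aI$ with $a\in\R$, read as follows.

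\begin{proposition}[\cite{MO}]\label{prop:MO}
For every $m$ we have $\V_m\le\U_m\le\U_{m+1}\le\Lambda_p$.
\end{proposition}

Thus admissible weights with $\mu(\hT)\ge0$ certify instability. We study the gaps in these inequalities for the following systems.

\begin{definition}
We call $\Sigma$ \emph{nondegenerate} if $n\ge2$, the generator $Q$ is irreducible, and $I,A_1,\dots,A_N$ generate $\R^{n\times n}$ as a Lie algebra. An \emph{invariant cone} is a closed convex cone, other than $\{0\}$ and $\R^n$, that every $e^{tA_i}$ with $t\ge0$ maps into itself.
\end{definition}

For $N\ge2$, the Lie rank condition holds outside a proper algebraic set of tuples $(A_1,\dots,A_N)$. It excludes nontrivial common invariant subspaces. The next proposition records, in our setting, the known cases in which weights are unnecessary (cf.~\cite{OM,Protasov}).

\begin{proposition}\label{prop:cone}
If $p$ is even, or if $\Sigma$ is nondegenerate and has an invariant cone, then $\V_1=\Lambda_p$.
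\end{proposition}

\begin{proof}
Let $\mathcal T$ be the matrix $\hT$ for $m=1$ and $W_i=0$, so that $\V_1=\mu(\mathcal T)$. By the moment equation \cite[Proposition~5.3]{OM}, the expectation $\Ex_if(\Phi(t)x)$ is a linear function of $e^{t\mathcal T}$ for each homogeneous polynomial $f$ of degree $p$. For even $p$, taking $f(x)=\|x\|^p$ gives $\Lambda_p\le\V_1$. If $\mathcal K$ is an invariant cone, then the invariant subspaces $\mathcal K\cap(-\mathcal K)$ and $\mathcal K-\mathcal K$ must be $\{0\}$ and $\R^n$. Hence $\mathcal K$ contains a basis, and some vector $y$ satisfies $y^\top x\ge\|x\|$ on $\mathcal K$. Now take $f(x)=(y^\top x)^p$.
\end{proof}

\subsection{Main results}\label{sec:results}

Our main theorem covers all the remaining nondegenerate cases. Its proof is given in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:lower}
Let $p$ be odd. Assume that $\Sigma$ is nondegenerate and has no invariant cone. Then there is $c>0$ such that
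\[
\Lambda_p-\U_m\ge\frac{c}{m^{p(p+1)/(n-1)}\log m}\quad(m\ge2),
\qquad
\Lambda_p-\V_m\ge c\quad(m\ge1).
\]
\end{theorem}

For $p=1$, the exponent of $m$ cannot be improved.

\begin{theorem}\label{thm:upper}
Let $p=1$. Assume that $\Sigma$ is nondegenerate and that each $A_i$ has at least two distinct complex eigenvalues. Then there is $C>0$ such that
\[
\Lambda_1-\U_m\le C\Big(\frac{\log^2m}{m}\Big)^{2/(n-1)}\quad(m\ge2).
\]
\end{theorem}

For irreducible $Q$ and $n,N\ge2$, these assumptions hold for almost all system matrices. Together with Proposition~\ref{prop:cone}, the two theorems give the following dichotomy.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:upper}, either $\Sigma$ has an invariant cone and $\V_1=\Lambda_1$, or
\[
\Lambda_1-\U_m=m^{-2/(n-1)+o(1)}\quad\text{and}\quad\sup_m\V_m<\Lambda_1 .
\]
\end{corollary}

\begin{example}
The numerical example of \cite{MO} has $q_{12}=q_{21}=10$ and
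\[
A_1=\begin{bmatrix}1.1&1.8\\1.75&-0.5\end{bmatrix},\qquad
A_2=\begin{bmatrix}-1.1&-2.05\\1.95&-0.15\end{bmatrix}.
\]
The eigenvalues of $A_1$ are distinct. Those of $A_2$ are nonreal, so there is no invariant cone. The traceless parts of $A_1$ and $A_2$ are linearly independent. They generate $\mathfrak{sl}_2(\R)$, because its two-dimensional subalgebras are triangularizable over $\R$. Corollary~\ref{cor} gives $\Lambda_1-\U_m=m^{-2+o(1)}$. It also provides a number $a$ with $\sup_m\V_m<a<\Lambda_1$. The system with matrices $A_i-aI$ is then unstable in the mean, and no skew-symmetric weights of any order detect this.
\end{example}

The constant in Theorem~\ref{thm:lower} depends on the system. Our last result has explicit constants and shows that even a crude estimate can require very large weights.

\begin{theorem}\label{thm:dim}
Let $p=1$, $d\ge1$, $n=2d+1$, and $R=20^d$. Define $b,v\in\R^n$ by
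\[
b=(1;\,1,0;\,\dots;\,1,0)^\top,\qquad v=(1;\,0,1;\,\dots;\,0,1)^\top .
\]
With $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, let
\[
A_1=R\diag(0,4J,4^2J,\dots,4^dJ),\quad A_2=R(bv^\top-I),\quad
Q=\begin{bmatrix}-1&1\\1&-1\end{bmatrix}.
\]
Then $\Lambda_1\ge\frac14d^{1/4}-1$, whereas $\U_m\le3\sqrt{\log_2m}+4$ for every $m\ge1$.
\end{theorem}

Subtracting $\frac18d^{1/4}I$ from both matrices leaves a system with $\Lambda_1\ge\frac18d^{1/4}-1$. For large $d$, weights that certify its instability must have order at least $2^{c\sqrt n}$, with an absolute constant $c>0$. The entries of $A_1$ and $A_2$ are integers with $O(n)$ digits, so this order is superpolynomial in the size of the data.

\section{Proof}\label{sec:proof}

In this section we prove Theorem~\ref{thm:lower}. The idea is that a long product of system matrices is close to a matrix of rank one. Nearly optimal weights must therefore compute the sign of an inner product $x^\top y$, where $x$ depends on the past of the switching signal and $y$ on its future. They can do so only through a bounded kernel of small rank.

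Throughout the section, $\Sigma$ is nondegenerate and $p$ is odd. We put
\[
B_i=A_i-p^{-1}(q_i+\Lambda_p)I .
\]

\subsection{Extremal norms}

We begin with a continuous-time version of the extremal norms of \cite{Protasov}.

\begin{lemma}\label{lem:norm}
The matrices $B_i$ are Hurwitz stable. Moreover, there are functions $V_1,\dots,V_N$, each the $p$th power of a norm on $\R^n$, such that
\begin{equation}\label{eq:V}
V_i(x)=\sum_{j\ne i}q_{ij}\int_0^\infty V_j(e^{tB_i}x)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
For $\lambda>\Lambda_p$, the function $V_i^\lambda(x)=\int_0^\infty e^{-\lambda t}\,\Ex_i\|\Phi(t)x\|^p\,dt$ is the $p$th power of a norm. Conditioning on the first jump gives, for $s>0$,
\begin{equation}\label{eq:jump}
V_i^\lambda(x)=\int_0^se^{-(q_i+\lambda)t}\Big[\|e^{tA_i}x\|^p+\sum_{j\ne i}q_{ij}V_j^\lambda(e^{tA_i}x)\Big]dt+e^{-(q_i+\lambda)s}V_i^\lambda(e^{sA_i}x).
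\end{equation}
Since $\max_i\Ex_i\|\Phi(t)\|^p\ge e^{\Lambda_pt}$, the number $\max_{i,\|x\|=1}V_i^\lambda(x)$ tends to infinity as $\lambda\downarrow\Lambda_p$. Divide by this number and apply the Arzel\`a--Ascoli theorem. We obtain $p$th powers $V_i$ of seminorms, not all zero, with
\[
V_i(x)=\sum_{j\ne i}q_{ij}\int_0^sV_j(e^{tB_i}x)\,dt+V_i(e^{sB_i}x).
\]
If $V_i(x)=0$, then $V_i(e^{sB_i}x)=0$ for all $s>0$, and $V_j(x)=0$ whenever $q_{ij}>0$. The zero sets of the $V_i$ therefore coincide and form a proper common invariant subspace, which must be $\{0\}$. The identity now shows that $\int_0^\infty\|e^{tB_i}x\|^pdt<\infty$ for all $x$. Hence $B_i$ is Hurwitz stable, and we may let $s\to\infty$.
\end{proof}

A \emph{word} of length $k$ from mode $i$ is a sequence $w=(i_0,t_1,i_1,\dots,t_k,i_k)$ with $i_0=i$, $t_l>0$, and $q_{i_{l-1}i_l}>0$. These words form a set $\Omega_k(i)$, on which we use the measure $dw=\prod_lq_{i_{l-1}i_l}\,dt_l$, summed over the mode sequences. Write
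\[
j(w)=i_k,\qquad\tau(w)=t_1+\dots+t_k,\qquad B_w=e^{t_kB_{i_{k-1}}}\cdots e^{t_1B_{i_0}} .
\]
Iterating \eqref{eq:V} gives, uniformly in $k$,
\begin{equation}\label{eq:Vk}
\int_{\Omega_k(i)}V_{j(w)}(B_wx)\,dw=V_i(x),\qquad c\le\int_{\Omega_k(i)}s_1(B_w)^p\,dw\le C .
\end{equation}

For each $i$, fix a closed walk in the graph of $Q$ that starts at $i$ and visits every mode. Let $\Theta_K(i)$ be the set of words that follow this walk $K$ times. Through the holding times, $\Theta_K(i)$ is an open orthant, and in particular it is connected. Any product of at most $K$ matrices $e^{tB_j}$, $t\ge0$, is obtained by setting some holding times to zero. Apply (F1) to $I,B_1,\dots,B_N$, and then make the zero holding times slightly positive. This yields an integer $K_0$ and a word $w_0\in\Theta_{K_0}(i)$ such that
\begin{equation}\label{eq:sub}
\R\times\Theta_{K_0}(i)\ni(a,w)\mapsto e^aB_w\in\R^{n\times n}\ \text{ is a submersion at }(0,w_0).
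\end{equation}

The next lemma says that long products are nearly of rank one. Estimates of this type are known for independent random matrices~\cite{GL}; we give a direct proof in our setting.

\begin{lemma}\label{lem:gap}
There is $\theta<1$ such that $\int_{\Omega_k(i)}s_1(B_w)^{p-1}s_2(B_w)\,dw\le C\theta^k$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
The sequence $a_k=\max_i\int_{\Omega_k(i)}\|\wedge^2B_w\|^{p/2}dw$ is submultiplicative, and it is bounded by \eqref{eq:Vk}. Since $s_2^p\le(s_1s_2)^{p/2}$, H\"older's inequality bounds the integral in the lemma by $Ca_k^{1/p}$. It is thus enough to find one $k$ with $a_k<1$.

Suppose that $a_k\ge1$ for all $k$. For $\xi\in\wedge^2\R^n$, put
\[
Z_i^K(\xi)=\frac1K\sum_{k=1}^K\int_{\Omega_k(i)}\|(\wedge^2B_w)\xi\|^{p/2}dw .
\]
As $(a_k)$ is bounded, these functions are uniformly bounded and equicontinuous on bounded sets. As $a_k\ge1$, their sum over $i$ and over the standard basis vectors $e_\alpha\wedge e_\beta$ is at least $c$. A subsequence therefore converges to continuous functions $Z_i$, homogeneous of degree $p/2$, that do not all vanish on decomposable vectors. By dominated convergence,
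\[
Z_i(x\wedge x')=\int_{\Omega_k(i)}Z_{j(w)}(B_wx\wedge B_wx')\,dw\quad\text{for every }k.
\]

Scale the $Z_j$ so that the maximum of $Z_j(z\wedge z')/\sqrt{V_j(z)V_j(z')}$ over $j$ and nonzero $z,z'$ is one. Let it be attained at $(i,x,x')$, where $V_i(x)=V_i(x')=1$. The vectors $x$ and $x'$ are linearly independent, and
\[
1\le\int_{\Omega_k(i)}\sqrt{V_{j(w)}(B_wx)V_{j(w)}(B_wx')}\,dw
\le\int_{\Omega_k(i)}\frac{V_{j(w)}(B_wx)+V_{j(w)}(B_wx')}2\,dw=1 .
\]
By continuity, $V_{j(w)}(B_wx)=V_{j(w)}(B_wx')$ for every word from $i$. By \eqref{eq:sub}, we have $V_i(gx)=V_i(gx')$ on a nonempty open set of matrices $g$. Thus $V_i(z)=V_i(z')$ on a nonempty open set of pairs $(z,z')$. Rescaling $z$ slightly gives a contradiction.
\end{proof}

\subsection{Kernels of small rank}

Let $E\ne\{0\}$ be a finite-dimensional complex normed space. An \emph{$E$-kernel} on a product of two measurable spaces is a function $G(x,y)=\re a_x(b_y)$, where $x\mapsto a_x$ and $y\mapsto b_y$ are measurable maps into the unit balls of $E^*$ and $E$. Such a kernel satisfies $|G|\le1$ and has rank at most $2\dim E$. Define
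\[
\delta(E)=\begin{cases}1&\text{if $E$ is a Hilbert space,}\\(\dim E)^{-(p+1)/(n-1)}&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:sphere}
Let $X,Y\subset S^{n-1}$ be open sets containing orthogonal vectors $\bar x\in X$ and $\bar y\in Y$. There is $c=c(X,Y,p)>0$ such that, for every $E$ and every $E$-kernel $G$,
\[
\iint_{X\times Y}\big[|x^\top y|^p-G(x,y)(x^\top y)^p\big]\,d\sigma\,d\sigma\ge c\,\delta(E).
\]
\end{lemma}

\begin{proof}
Put $S(x,y)=\sgn(x^\top y)$ and $\Delta=1-GS\in[0,2]$. Since $p$ is odd, the integrand equals $|x^\top y|^p\Delta$.

The odd spherical harmonics of degree at most $l$ span a space of dimension at least $c\,l^{n-1}$. By (F2), the square of the $k$th singular value of $S$ is at least $c\,k^{-n/(n-1)}$. Schmidt's approximation theorem then shows that every kernel $G'$ of rank at most $M$ on $S^{n-1}\times S^{n-1}$ satisfies
\begin{equation}\label{eq:schmidt}
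\iint(S-G')^2\,d\sigma\,d\sigma\ge c\,M^{-1/(n-1)} .
\end{equation}

To localize this bound, partition the sphere into $K$ Borel cells, each contained in a cap of small diameter. Consider two cells $D$ and $D'$. If $S$ is constant on $D\times D'$, set $G'=S$ there. Otherwise the two caps, being connected, contain an orthogonal pair, which some orthogonal matrix $O$ maps to $(\bar x,\bar y)$. If the caps are small enough in terms of $X$ and $Y$, then $OD\subset X$ and $OD'\subset Y$. In this case set $G'(x,y)=G(Ox,Oy)$ on $D\times D'$.

The kernel $G'$ has rank at most $2K^2\dim E$, and its squared error is at most $K^2\iint_{X\times Y}\Delta^2$. Since $\Delta^2\le2\Delta$, inequality \eqref{eq:schmidt} gives
\[
\gamma:=\iint_{X\times Y}\Delta\,d\sigma\,d\sigma\ge c\,(\dim E)^{-1/(n-1)} .
\]
The set $\{|x^\top y|\le h\}$ has measure at most $C_nh$. Hence the integral in the lemma is at least $h^p(\gamma-2C_nh)$. Taking $h=\gamma/(4C_n)$ gives the bound $c(\dim E)^{-(p+1)/(n-1)}$.

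Now let $E$ be a Hilbert space. We use Tsirelson's inequality~\cite{Tsirelson}. The vectors $\bar x\cos\alpha+\bar y\sin\alpha$ and $\bar y\cos\beta+\bar x\sin\beta$ have inner product $\sin(\alpha+\beta)$. Take $\alpha,\beta\in\{-h,2h\}$ with $h>0$ small. Around the resulting points choose caps $X_1,X_2\subset X$ and $Y_1,Y_2\subset Y$ such that $x^\top y\le-c$ on $X_1\times Y_1$ and $x^\top y\ge c$ on the other three products. Let $a_k$ and $b_l$ be the averages of $a_x$ over $X_k$ and of $b_y$ over $Y_l$. By the parallelogram law,
\[
\re\big[a_2(b_2+b_1)+a_1(b_2-b_1)\big]\le\|b_2+b_1\|_E+\|b_2-b_1\|_E\le2\sqrt2 .
\]
The left side is the sum of the averages of $GS$ over the four products. On one of them, $\Delta$ therefore has average at least $1-1/\sqrt2$, which proves the lemma.
\end{proof}

We next transfer this bound to words. This is the only step that uses the absence of an invariant cone. Obtaining densities from submersions, as we do here, is a standard technique for randomly switched flows~\cite{BH}.

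\begin{lemma}\label{lem:words}
Assume that $\Sigma$ has no invariant cone, and fix $i$. There are $K$ and $c>0$ such that, for all unit vectors $x,y$, all $E$, and all $E$-kernels $G$ on $\Theta_K(i)\times\Theta_{K_0}(i)$,
\[
\iint\big[|y^\top B_{w''}B_{w'}x|^p-G(w',w'')(y^\top B_{w''}B_{w'}x)^p\big]\,dw'\,dw''\ge c\,\delta(E).
\]
\end{lemma}

\begin{proof}
Let $g_0=B_{w_0}$. Consider the closed convex cone generated by the vectors $B_wg_0x$ with $w\in\bigcup_K\Theta_K(i)$. It is nonzero and is preserved by every $e^{tB_j}$, $t\ge0$, so it equals $\R^n$. Therefore the function
\[
w\mapsto y^\top g_0B_wg_0x
\]
takes both positive and negative values. The set of pairs $(x,y)$ for which it does so on $\Theta_K(i)$ is open and increases with $K$. By compactness, one value $K_1$ works for all pairs. Since $\Theta_{K_1}(i)$ is connected, the function vanishes at some $w_1\in\Theta_{K_1}(i)$, which depends on $(x,y)$.

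Put $K=K_0+K_1$. By \eqref{eq:sub}, the maps
\[
w'\mapsto\frac{B_{w'}x}{\|B_{w'}x\|},\qquad w''\mapsto\frac{B_{w''}^\top y}{\|B_{w''}^\top y\|}
\]
are submersions into $S^{n-1}$ at the concatenation $w'=w_0w_1$ and at $w''=w_0$. Their values at these words are orthogonal. Let $\nu_x$ and $\nu'_y$ be the images under these maps of the finite measures $\|B_{w'}x\|^pdw'$ and $\|B_{w''}^\top y\|^pdw''$. The inverse function theorem with parameters gives neighborhoods $X$ and $Y$ of the two values, and $c>0$, such that
\[
\nu_{\tilde x}\ge c\,\sigma|_X,\qquad\nu'_{\tilde y}\ge c\,\sigma|_Y
\]
for all $(\tilde x,\tilde y)$ near $(x,y)$. By compactness, finitely many triples $(X,Y,c)$ serve all pairs.

Finally, replace $a_{w'}$ and $b_{w''}$ in the definition of $G$ by their conditional means given the two directions, taken with respect to the finite measures above. This produces an $E$-kernel $\bar G$ on $S^{n-1}\times S^{n-1}$, and the integral in the lemma equals
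\[
\iint\big[|z^\top z'|^p-\bar G(z,z')(z^\top z')^p\big]\,d\nu_x(z)\,d\nu'_y(z').
\]
The integrand is nonnegative, so Lemma~\ref{lem:sphere} applies.
\end{proof}

\subsection{From weights to kernels}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix admissible weights of order $m$. Let $E$ be the space of complex homogeneous polynomials of degree $p$ on $\R^m$, with the norm
\begin{equation}\label{eq:E}
\|f\|_E=\sup_M\|f\circ M\|_{L^2(S^{m-1})},
\end{equation}
where $M$ ranges over all products of the matrices $e^{tW_i}$, $t\ge0$. Then $\dim E\le m^p$, and each map $f\mapsto f\circ e^{tW_i}$ is a contraction. If the weights are skew-symmetric, every $M$ is orthogonal and $E$ is a Hilbert space.

Put $\eps=\Lambda_p-\mu(\hT)\ge0$. Both claims of the theorem follow from
\begin{equation}\label{eq:goal}
\eps\ge\frac{c\,\delta(E)}{\log(2/\delta(E))}.
\end{equation}
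To prove \eqref{eq:goal}, we may assume $\eps\le\eps_0$, where $\eps_0>0$ is small and depends only on $\Sigma$ and $p$.

Take an eigenvalue $\lambda$ of $\hT$ with $\re\lambda=\mu(\hT)$, and a left eigenvector with blocks $f_i^\top$. The polynomials $F_i(\hat x)=f_i^\top\hat x^{[p]}$ on $\R^m\otimes\R^n$ are not all zero. Along $\hat x(t)=(e^{tW_i}\otimes e^{tA_i})\hat x$, the eigenvector equation reads
\begin{equation}\label{eq:ode}
\frac d{dt}\Big[e^{-(q_i+\lambda)t}F_i(\hat x(t))\Big]=-\sum_{j\ne i}q_{ij}\,e^{-(q_i+\lambda)t}F_j(\hat x(t)).
\end{equation}
For small $\eps_0$ the bracket decays exponentially, because $B_i$ is Hurwitz stable. Define $W_w$ in the same way as $B_w$. Integrating and iterating \eqref{eq:ode}, we get
\begin{equation}\label{eq:F}
F_i(\hat x)=\int_{\Omega_k(i)}e^{(\Lambda_p-\lambda)\tau(w)}F_{j(w)}\big((W_w\otimes B_w)\hat x\big)\,dw .
\end{equation}

Define $u_i(x)=F_i(\,\cdot\otimes x)\in E$. We claim that the maps $u_i$ are not all zero. This is clear for $p=1$. Let $p\ge3$, and suppose that every $F_j$ vanishes on decomposable tensors. Replacing $B_w$ by its best rank-one approximation makes $(W_w\otimes B_w)\hat x$ decomposable. Hence the integrand in \eqref{eq:F} is bounded in modulus by a multiple of
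\[
e^{\eps_0\tau(w)}s_1(B_w)^{p-1}s_2(B_w)=e^{\eps_0\tau(w)}\|B_w\|^{p-2}\|\wedge^2B_w\| ,
\]
with a factor independent of $w$ and $k$. This expression is submultiplicative in $w$. By Lemma~\ref{lem:gap} and dominated convergence, we can choose first $k$ and then $\eps_0$ so that its integral over each $\Omega_k(i)$ is at most $1/2$. Using \eqref{eq:F} with multiples of this $k$ gives $F_i=0$ for all $i$, a contradiction.

For a family $u=(u_j)$ of $E$-valued homogeneous polynomials of degree $p$, put
\[
\|u\|_V=\max_{j,\ z\ne0}\frac{\|u_j(z)\|_E}{V_j(z)} .
\]
Normalize our family so that $\|u\|_V=1$. Choose a mode $i$, a unit vector $x$, and $\phi\in E^*$ of norm one with $\phi(u_i(x))=V_i(x)$. By polarization, and because $V_j^{1/p}$ is a norm,
\begin{equation}\label{eq:lip}
\|u_j(z)-u_j(z')\|_E+|V_j(z)-V_j(z')|\le C\max(\|z\|,\|z'\|)^{p-1}\|z-z'\| .
\end{equation}

The operators $\Psi_wf=e^{-\mathrm i\,\tau(w)\im\lambda}\,f\circ W_w$ are contractions on $E$, and $\Psi_{w'w''}=\Psi_{w'}\Psi_{w''}$. By \eqref{eq:Vk}, the operator
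\[
(\mathcal Mu)_j(z)=\int_{\Omega_1(j)}\Psi_wu_{j(w)}(B_wz)\,dw
\]
is a contraction for $\|\cdot\|_V$. Equation \eqref{eq:F} with $k=1$, and the bound $e^{\eps t}-1\le\eps te^{\eps_0t}$, give $\|u-\mathcal Mu\|_V\le C\eps$. Thus $\|u-\mathcal M^lu\|_V\le Cl\eps$ for every $l$. Evaluating at $(i,x)$ and applying $\phi$, we obtain
\begin{equation}\label{eq:deficit}
\int_{\Omega_l(i)}\Big[V_{j(w)}(B_wx)-\re\phi\big(\Psi_wu_{j(w)}(B_wx)\big)\Big]dw\le Cl\eps .
\end{equation}

The integrand is nonnegative, so we may keep only the words $w=w'w''w'''$ with $w'\in\Theta_K(i)$, $w''\in\Theta_{K_0}(i)$, and $w'''\in\Omega_k(i)$. Here $K$ comes from Lemma~\ref{lem:words}, and $l\le k+C$. Fix $w'''$, let $j=j(w''')$, and write
\[
B_{w'''}=s_1vy^\top+B',\qquad\|v\|=\|y\|=1,\quad\|B'\|=s_2,
\]
where $s_1,s_2$ are the two largest singular values of $B_{w'''}$. Put $z=B_{w''}B_{w'}x$. By \eqref{eq:lip}, the integrand in \eqref{eq:deficit} is at least
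\[
s_1^pV_j(v)\big[|y^\top z|^p-G(w',w'')(y^\top z)^p\big]-Cs_1^{p-1}s_2\|z\|^p,
\]
where
\[
G(w',w'')=\re\,(\phi\circ\Psi_{w'})\Big(\Psi_{w''}\Psi_{w'''}\frac{u_j(v)}{V_j(v)}\Big)
\]
is an $E$-kernel. By Lemma~\ref{lem:words} and \eqref{eq:Vk}, the integral over $(w',w'')$ is at least $c\,\delta(E)s_1^p-Cs_1^{p-1}s_2$. We now integrate over $w'''$, using \eqref{eq:Vk} and Lemma~\ref{lem:gap}, and find
\[
Ck\eps\ge c\,\delta(E)-C\theta^k\qquad(k\ge1).
\]
Taking $k=\lceil C'\log(2/\delta(E))\rceil$ with a large constant $C'$ proves \eqref{eq:goal}.
\end{proof}

\section{Sharpness}\label{sec:sharp}

In this section we prove Theorem~\ref{thm:upper}, whose assumptions are in force throughout. Approximating extremal norms by polytopes is a familiar tool for switched systems~\cite{GLP}. To reach the exponent $2/(n-1)$, we use polytopes only on hyperplanes that cut across the flow of a mode. Along the flow we use trigonometric polynomials, which represent time shifts exactly.

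Since $p=1$, the functions $V_j$ of Lemma~\ref{lem:norm} are norms, and so is $\bar V_i=\sum_{j\ne i}q_{ij}V_j$. Fix $a,\kappa_0>0$ such that $\tilde B_i=B_i+\kappa I$ satisfies $\|e^{t\tilde B_i}\|\le Ce^{-at}$ for $t\ge-1$ and $0\le\kappa\le\kappa_0$. All constants below are uniform in $\kappa$. From $e^{\kappa t}\ge1+\kappa t$ and \eqref{eq:V} we get
\begin{equation}\label{eq:slack}
\tilde V_i(x):=\int_0^\infty\bar V_i(e^{t\tilde B_i}x)\,dt\ge V_i(x)+c\kappa\|x\| .
\end{equation}

Let $0<\eps\le1/2$ and $L=3+a^{-1}\log(1/\eps)$. Let $\mathcal P$ be the space of real $L$-periodic trigonometric polynomials with angular frequencies at most $4/\sqrt\eps$, under the supremum norm. Its dimension is at most $C\eps^{-1/2}\log(1/\eps)$.

Let $\rho$ be the Jackson kernel, that is, the probability density on $\R$ proportional to $t^{-4}\sin^4(t/\sqrt\eps)$. It is even and has variance at most $C\eps$. Its Fourier transform vanishes outside $[-4/\sqrt\eps,4/\sqrt\eps]$, so convolution with $\rho$ maps bounded $L$-periodic functions into $\mathcal P$.

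A \emph{control} is a tuple $\eta=(\eta_1,\dots,\eta_N)$ of $L$-periodic step functions $\R\to\R^n$ such that $\eta_j(t)^\top x\le V_j(x)$ for all $t$ and $x$. For a given mode $i$, put $\bar\eta=\sum_{j\ne i}q_{ij}\eta_j$ and define $u_i^\eta\colon\R^n\to\mathcal P$ by
\begin{equation}\label{eq:u}
(u_i^\eta x)(s)=\int_0^\infty(\rho*\bar\eta)(s+t)^\top e^{t\tilde B_i}x\,dt .
\end{equation}
Notice that $\|u_i^\eta x\|_\infty\le\tilde V_i(x)\le C\|x\|$.

\begin{lemma}\label{lem:controls}
For each $i$ there is a set $\mathcal C_i$ of at most $C\eps^{-(n-2)/2}\log(1/\eps)$ controls such that
\[
\max_{\eta\in\mathcal C_i}\|u_i^\eta x\|_\infty\ge\tilde V_i(x)-C\eps\|x\|\quad\text{for all }x\in\R^n .
\]
\end{lemma}

\begin{proof}
We first find a constant $T$ and at most $C\log(1/\eps)$ hyperplanes $H$ such that every unit vector lies within $\eps$ of some $e^{s\tilde B_i}H=e^{sA_i}H$ with $0\le s\le T$.

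If $A_i$ has a nonreal eigenvalue $\zeta$ with left eigenvector $\ell$, take $H=\ker\re\ell$ and $T=\pi/|\im\zeta|$. Otherwise $A_i$ has real eigenvalues $\zeta_1>\zeta_2$, with unit left eigenvectors $\ell_1,\ell_2$. In this case take $\ker\ell_1$, $\ker\ell_2$, and the hyperplanes $\{\ell_1=\pm2^k\ell_2\}$ for integers $|k|\le1+\log_2(1/\eps)$. A unit vector farther than $\eps$ from both kernels satisfies $\eps\le|\ell_1/\ell_2|\le1/\eps$. The backward flow halves this ratio in time $T=\log2/(\zeta_1-\zeta_2)$, so it meets one of the hyperplanes.

Both seminorms in the lemma are $C$-Lipschitz. It therefore suffices to treat, for each $H$, the vectors $x=e^{s\tilde B_i}z$ with $z\in H$ and $0\le s\le T$, using $C\eps^{-(n-2)/2}$ controls.

Choose a smooth function $\chi\colon\R\to[0,1]$ that equals one on $[0,L-2]$, is supported in $[-1,L-1]$, and has $|\chi'|,|\chi''|\le C$. Put $g_z(t)=\chi(t)e^{t\tilde B_i}z$, and consider the norm $\nu(z)=\int_\R\bar V_i(g_z(t))\,dt$ on $H$. As $\eta$ ranges over the controls, the functionals $z\mapsto\int_\R\bar\eta^\top g_z$ form a convex set. Its support function is $\nu$, because $g_z$ is continuous and is supported in one period. The set is therefore dense in the dual unit ball of $\nu$. By (F3) in dimension $n-1$, there are $C\eps^{-(n-2)/2}$ controls such that, for each $z\in H$, one of them satisfies
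\[
\int_\R\bar\eta^\top g_z\ge(1-2\eps)\nu(z).
\]

For this control, consider the loss
\[
\Delta(t)=\bar V_i(e^{t\tilde B_i}z)-(\rho*\bar\eta)(t)^\top e^{t\tilde B_i}z\ge0 .
\]
Since $\rho$ is even, Taylor's formula gives $\|g_z-\rho*g_z\|_{L^1}\le C\eps\|g_z''\|_{L^1}\le C\eps\|z\|$. Hence
\[
\int_\R\chi\Delta=\nu(z)-\int_\R\bar\eta^\top(\rho*g_z)\le C\eps\|z\| .
\]
Also $\int_{L-2}^\infty\Delta\le Ce^{-aL}\|z\|\le C\eps\|z\|$. For $x=e^{s\tilde B_i}z$ we conclude that
\[
\tilde V_i(x)-(u_i^\eta x)(s)=\int_s^\infty\Delta(t)\,dt\le C\eps\|z\|\le C\eps\|x\| . \qedhere
\]
\end{proof}

It remains to turn the controls into weights.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $E_i=\mathcal P^{\mathcal C_i}$ with the supremum norm, and let $u_ix=(u_i^\eta x)_{\eta\in\mathcal C_i}$. Take $\kappa=C'\eps$ with a large constant $C'$, and let $\eps$ be small enough that $\kappa\le\kappa_0$. Then \eqref{eq:slack} and Lemma~\ref{lem:controls} give
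\[
\|u_jx\|_{E_j}\ge V_j(x)\quad\text{for all $j$ and $x$.}
\]

Let $j\ne i$ and $\eta\in\mathcal C_i$. By this inequality and the Hahn--Banach theorem, there is an $L$-periodic step function $\phi_{\eta j}$, with values in the unit ball of $E_j^*$, such that $\phi_{\eta j}(t)(u_jx)=\eta_j(t)^\top x$. Define contractions $J_{ij}\colon E_j\to E_i$ by
\[
(J_{ij}f)_\eta=\rho*\big[t\mapsto\phi_{\eta j}(t)(f)\big]\quad(j\ne i),\qquad J_{ii}=I .
\]
Let $D_i=d/ds$ on $E_i$. The operators $e^{tD_i}$ are shifts, hence isometries. Integration by parts in \eqref{eq:u} gives $D_iu_i+u_i\tilde B_i=-\sum_{j\ne i}q_{ij}J_{ij}u_j$, that is,
\begin{equation}\label{eq:reduced}
D_iu_i+u_iA_i+\sum_{j=1}^Nq_{ij}J_{ij}u_j=(\Lambda_1-\kappa)u_i .
\end{equation}
Thus $\Lambda_1-\kappa$ is an eigenvalue of the operator $\mathcal L$ that the left side defines on tuples of linear maps $\R^n\to E_i$.

The maps $J_{ij}$ act as resets at the jump times, which the criterion does not allow. We replace them by fast relaxation. Let $E=\bigoplus_iE_i$ with the maximum norm. Let $\pi_i\colon E\to E_i$ be the coordinate projections, and define $\iota_j\colon E_j\to E$ by $\iota_jf=(J_{ij}f)_i$. These maps are contractions, and $\pi_i\iota_j=J_{ij}$. In a basis of $E$, and for $R>0$, define the weights by
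\[
W_i^\top=R\big(\iota_i\,e^{D_i/R}\,\pi_i-I\big).
\]
In the norm of $E$ we have $\|e^{tW_i^\top}\|\le e^{-Rt}e^{Rt}=1$, so the weights are admissible.

The matrix $\hT^\top$ represents the operator $(X_i)\mapsto(W_i^\top X_i+X_iA_i+\sum_jq_{ij}X_j)$ on tuples of linear maps $\R^n\to E$. Let $\Pi$ be the projection $(X_i)\mapsto(\iota_i\pi_iX_i)$. Since
\[
W_i^\top=\iota_i\,R(e^{D_i/R}-I)\,\pi_i-R(I-\iota_i\pi_i),
\]
we can write $\hT^\top=\mathcal A_R-R(I-\Pi)$, where $\mathcal A_R$ has a limit $\mathcal A$ as $R\to\infty$. Under the identification $X_i=\iota_iu_i$, the restriction of $\Pi\mathcal A$ to the range of $\Pi$ is $\mathcal L$. Write $\zeta I-\hT^\top$ in blocks along the range and the kernel of $\Pi$, and divide the second block row by $R$. This shows that
\[
R^{-\dim\ker\Pi}\det(\zeta I-\hT)\to\det(\zeta I-\mathcal L)
\]
locally uniformly in $\zeta$. By Hurwitz's theorem, some eigenvalue of $\hT$ tends to $\Lambda_1-\kappa$.

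We have proved that $\U_{\dim E}\ge\Lambda_1-C'\eps$, where $\dim E\le C\eps^{-(n-1)/2}\log^2(1/\eps)$. For large $m$, take $\eps$ to be a sufficiently large constant multiple of $(m^{-1}\log^2m)^{2/(n-1)}$. Then $\dim E\le m$, and the theorem follows from Proposition~\ref{prop:MO}. The remaining values of $m$ are absorbed into $C$.
\end{proof}

\section{High dimensions}\label{sec:dim}

In this section we prove Theorem~\ref{thm:dim} and use its notation. We have $v^\top b=1$ and $\|b\|=\|v\|=\sqrt{d+1}$. The matrices $e^{tA_1}$ are orthogonal, and
\begin{equation}\label{eq:f}
e^{tA_2}=bv^\top+e^{-Rt}(I-bv^\top),\qquad
f(t):=v^\top e^{tA_1}b=1+\sum_{k=1}^d\sin(4^kRt).
\end{equation}
The function $f$ typically has size $\sqrt d$. The next lemma shows that weights of order $m$ can extract only $O(\log m)$ from it. We use Riesz products, and a bound on the variation of a rational function in the manner of Spijker's lemma~\cite{Spijker}. The final truncation to a polynomial of logarithmic degree follows an idea of Razborov~\cite{Razborov} in communication complexity.

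\begin{lemma}\label{lem:riesz}
Let $1\le\beta\le\sqrt{d+2}$. Let $g(t)=y^\top e^{tX}z$ with $X\in\mathbb C^{m\times m}$ and $y,z\in\mathbb C^m$, and assume that $|g(t)|\le1$ for $t\ge0$. Then
\[
\Big|\beta\int_0^\infty e^{-\beta t}f(t)g(t)\,dt\Big|\le9\log_2m+19 .
\]
\end{lemma}

\begin{proof}
The function $h(\omega)=\beta\int_0^\infty e^{-\beta t}g(t)e^{\mathrm i\omega t}dt$ is strictly proper and rational of degree at most $m$, and $|h|\le1$ on $\R$. Hence $|h|$ takes each positive value at most $2m$ times on $\R$, and its total variation is at most $2m$. Plancherel's theorem gives $\int_\R|h|^2\le\pi\beta$.

Let $\mathcal F$ be the set of sums $\sum_k\alpha_k4^kR$ with $\alpha_k\in\{-1,0,1\}$. These are $3^d$ distinct multiples of $R$. For $\omega\in\mathcal F$, bound $|h(\omega)|$ by the variation of $|h|$ on $[\omega,\omega+R]$ plus its average there. Summing and using the Cauchy--Schwarz inequality, we get
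\begin{equation}\label{eq:l1}
\sum_{\omega\in\mathcal F}|h(\omega)|\le2m+\sqrt{\pi\beta\,3^d/R}\le3m .
\end{equation}

Consider the polynomial
\[
\psi(\zeta)=\beta\int_0^\infty e^{-\beta t}g(t)\prod_{k=1}^d\big(1+\zeta\sin(4^kRt)\big)\,dt .
\]
For $|\zeta|\le1$, the product has frequencies in $\mathcal F$ and coefficients of modulus at most one. Thus $|\psi|\le3m$ on the unit disk, and each coefficient of $\psi$ has modulus at most $3m$. For $\zeta\in[-1,1]$ the product is nonnegative, so $|\psi(\zeta)|$ is at most the same integral with $g=1$. By \eqref{eq:l1} with $m=1$, this is at most $3$.

Truncate $\psi$ after degree $D=\lceil\log_2(2m)\rceil$. On $[-\frac12,\frac12]$ the error is at most $3m2^{-D}\le3/2$, so the truncation is bounded there by $9/2$. Bernstein's inequality gives $|\psi'(0)|\le9D$. The quantity in the lemma is at most $|\psi(0)|+|\psi'(0)|\le1+9D$, and $D\le\log_2m+2$.
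\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
We first bound $\U_m$. Fix admissible weights of order $m$. Let $\lambda$ be an eigenvalue of $\hT$ with $\beta:=1+\re\lambda\ge1$; the other eigenvalues have negative real part. Let $E$ be the $m$-dimensional space \eqref{eq:E} for $p=1$, and let $P_i(t)$ be the contraction of $E$ given by composition with $e^{tW_i}$. Identity \eqref{eq:ode} holds for every system, and here the matrices $e^{tA_i}$ are bounded for $t\ge0$. Integrating it gives linear maps $u_1,u_2\colon\R^n\to E$, not both zero, with
\[
u_i=\int_0^\infty e^{-(1+\lambda)t}P_i(t)\,u_{3-i}\,e^{tA_i}\,dt\qquad(i=1,2).
\]
By \eqref{eq:f}, we can write $u_2x=(v^\top x)z+\Delta x$, where $z\in E$ and
\[
\|z\|_E\le\frac{\|u_1b\|_E}\beta,\qquad\|\Delta\|\le\frac{d+2}R\|u_1\| .
\]
Since $\|u_1\|\le\|u_2\|$ and $R\ge2(d+1)(d+2)$, it follows that $\|u_1\|\le2\sqrt{d+1}\,\|z\|_E$. In particular $z\ne0$. Normalize so that $\|z\|_E=1$; then $\|\Delta\|\,\|b\|\le1$. The equation for $u_1$ now gives
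\[
\beta\le\|u_1b\|_E\le\Big\|\int_0^\infty e^{-(1+\lambda)t}f(t)P_1(t)z\,dt\Big\|_E+\frac1\beta .
\]
From $|f|\le d+1$ we first obtain $\beta^2\le d+2$. Next, let $\phi\in E^*$ be a norming functional for the last integral. Lemma~\ref{lem:riesz} applies to $g(t)=e^{-\mathrm it\im\lambda}\phi(P_1(t)z)$ and yields $\beta^2\le9\log_2m+20$. Therefore $\re\lambda\le3\sqrt{\log_2m}+4$.

We turn to $\Lambda_1$. Now let $\beta=d^{1/4}/4$, and suppose that $\Lambda_1<\beta-1$. By \eqref{eq:jump}, which also holds for every system, the norms $V_i=V_i^{\beta-1}$ satisfy
\[
V_i(x)\ge\int_0^\infty e^{-\beta t}V_{3-i}(e^{tA_i}x)\,dt .
\]
Choose $\tau$ with $e^{-(\beta+R)\tau}=1/2$. Then
\[
\int_0^\infty e^{-\beta t}\sgn(t-\tau)\,e^{tA_2}\,dt=\frac{2e^{-\beta\tau}-1}\beta\,bv^\top,
\]
and $2e^{-\beta\tau}-1\ge2^{2/3}-1>1/2$ because $R\ge2\beta$. The triangle inequality gives $V_2(x)\ge|v^\top x|\,V_1(b)/(2\beta)$. Substituting this into the inequality for $V_1(b)$, we find
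\begin{equation}\label{eq:last}
2\beta^2\ge\beta\int_0^\infty e^{-\beta t}|f(t)|\,dt\ge e^{-2\pi\beta/R}\langle|f|\rangle\ge\tfrac12\langle|f|\rangle,
\end{equation}
where $\langle\cdot\rangle$ is the average over the period $2\pi/R$.

The function $S=f-1$ is odd, so $\langle|f|\rangle\ge\langle|S|\rangle$. Four signed powers of $4$ sum to zero only by cancelling in pairs. Hence $\langle S^2\rangle=d/2$ and $\langle S^4\rangle=3d/8+3d(d-1)/4\le3d^2/4$. H\"older's inequality gives
\[
\langle|S|\rangle\ge\langle S^2\rangle^{3/2}\langle S^4\rangle^{-1/2}\ge\sqrt{d/6}.
\]
Now \eqref{eq:last} reads $\sqrt d/8\ge\sqrt{d/24}$, which is false. Hence $\Lambda_1\ge d^{1/4}/4-1$.
\end{proof}

\section{Conclusion}

In this paper, we have bounded from below the order of the Kronecker weights needed for instability analysis. For the first moment of a generic system without an invariant cone, the least order achieving accuracy $\eps$ is $\eps^{-(n-1)/2}$ up to logarithmic factors. For nondegenerate systems without an invariant cone, skew-symmetric weights leave a fixed gap at every odd moment. We have also exhibited strongly unstable two-mode systems, with exponentially large entries, that require order $2^{c\sqrt n}$. We have not determined the exact logarithmic factors, the optimal exponent for odd $p\ge3$, or whether $\sqrt n$ can be replaced by $n$.

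\end{document}
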